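# Secret key distillation under restricted eavesdropping: with laser light and background noise, heterodyne detection is optimal at high loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan *et al.* studied a lossy optical channel of transmissivity $\eta$ whose eavesdropper collects only a fraction $\kappa$ of the lost light. At high loss and small $\kappa$, their heterodyne key rate and their upper bound differ by a factor of two. We show that the heterodyne rate is the right one when the receiver also picks up trusted thermal background light. For coherent-state inputs and any fixed background of $n_b>0$ photons per mode, the secret key capacity is $(1+o(1))\,\eta/[2\kappa(1+n_b)]$ nats per use as $\eta\to0$. The converse allows quantum memories, collective measurements and unlimited two-way public discussion. For arbitrary quantum inputs we determine the high-loss capacity within a factor $(1+8\kappa)/(1+\kappa)$. The proof rests on a dimension-free inequality for the logarithm of an anti-Wick operator. The noiseless receiver is not covered.

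## I. Introduction

An eavesdropper Eve who holds all the light lost between Alice and Bob limits their key rate to $-\ln(1-\eta)$ nats per mode, and this rate is achievable [2]. The corresponding capacity under an energy constraint is now known as well [3], [4]. In a free-space link, however, Eve's aperture catches only part of the lost light.

Pan *et al.* [1] modeled this by a collection efficiency $\kappa$. For a pure loss channel at high loss, they obtained the rate $\eta(1+\kappa)/(2\kappa)$ from a two-mode squeezed vacuum (TMSV), heterodyne detection and reverse reconciliation. Their upper bound, based on the relative entropy of entanglement and the broadcast result of [5], is $\eta/\kappa$ in the same limit. They asked for either a better detector or a better upper bound. Later work has analyzed particular protocols against restricted adversaries [6], [7]. We know of none that closes this gap.

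Here we add one ingredient, which [1] mentions but does not analyze: noise that is not under Eve's control. Bob's mode contains $n_b$ thermal background photons on average, and everything he does afterwards may be ideal. Write

$$
\eta_E=\kappa(1-\eta),\qquad s=\eta/\eta_E ,
$$

so that $s$ is the ratio of Bob's signal power to Eve's. Our findings are as follows.

- For coherent-state inputs and $n_b>s$, we give an explicit upper bound on the two-way secret key capacity. It meets the heterodyne rate to leading order when $s\to0$ and $s/n_b\to0$.
- For arbitrary inputs, including entangled ones, the same bound holds with an extra term $4\eta/(1+n_b-2\eta)$, provided also that $n_b>2\eta$. Heterodyne detection is therefore asymptotically optimal among all protocols if $\kappa\to0$ as well.
- In these limits the new bound is half the relative entropy bound, even if $n_b$ tends to zero more slowly than $s$.

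Section II defines the model and gives the achievable rates. Section III reviews the existing upper bounds and sets out our method. Section IV derives the new bounds, Section V compares them numerically, and Section VI concludes. The appendices prove two analytic lemmas. All logarithms are natural.

## II. Achievable Rates with a Noisy Receiver

For $x,w\in\mathbb C^n$, let

$$
\gamma_r(w)=(\pi r)^{-n}e^{-|w|^2/r},\qquad
\rho_\nu(x)=\int\gamma_\nu(w)\,|x+w\rangle\langle x+w|\,dw ,
$$

with $\rho_0(x)=|x\rangle\langle x|$. Let $0<\eta<1$ and $0<\kappa\le1$. The channel is that of [1] followed by additive thermal noise at Bob. It acts on coherent states as

$$
|\alpha\rangle\langle\alpha|\ \longmapsto\ \rho_{n_b}(\sqrt\eta\,\alpha)^B\otimes|\sqrt{\eta_E}\,\alpha\rangle\langle\sqrt{\eta_E}\,\alpha|^E. \tag{1}
$$

No party has access to the remaining light or to a purification of the noise.

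**Definition 1.** A protocol interleaves $n$ channel uses with arbitrary local quantum operations and finitely many public messages from finite alphabets. Its mean input energy is finite but otherwise unconstrained, and there is no initial shared secret. Eve keeps her modes $E$ and the transcript $T$.

A rate is achievable if the keys $K_A,K_B$ agree with probability tending to one, and $K_B$ is asymptotically uniform and independent of $ET$ in trace distance. The supremum of achievable rates is $K$. We write $K_{\rm coh}$ for the supremum when every input is a coherent state whose amplitude is determined by Alice's classical data.

Let $g(x)=(x+1)\ln(x+1)-x\ln x$, and put

$$
\psi(u)=\int_0^1\ln(1+uy)\,dy=g(1/u)-\ln(e/u).
$$

Then $u/2-u^2/6\le\psi(u)\le u/2$. Up to a rescaling of the outcome, heterodyne detection with background $n_b$ is ideal heterodyne detection at transmissivity $\eta'=\eta/(1+n_b)$.

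### A. Coherent-State Transmitter

Alice uses Gaussian modulation with mean photon number $\mu$, and Bob heterodynes. Reverse reconciliation [8] gives the rate

$$
\ln(1+\eta'\mu)-g(\eta_E\mu)+g\!\left(\frac{\eta_E\mu}{1+\eta'\mu}\right).
$$

Letting $\mu\to\infty$,

$$
K_{\rm coh}\ge K_{\rm CCQ}:=\psi\!\left(\frac{s}{1+n_b}\right). \tag{2}
$$

### B. Entangled Transmitter

If Alice keeps one half of a TMSV, the reverse reconciliation formula of [1] applies with transmissivities $\eta'$ to Bob and $\eta_E$ to Eve:

$$
K\ge K_{\rm CQQ}:=-\ln\eta_E-g\!\left(\frac{1-\eta'}{\eta'}\right)+g\!\left(\frac{\eta_E}{\eta'}\right). \tag{3}
$$

Equivalently, $K_{\rm CQQ}=K_{\rm CCQ}-\ln(1-\eta')-\psi(\eta'/(1-\eta'))$. At fixed $\kappa$ this is $\eta'(1+\kappa)/(2\kappa)+O(\eta^2)$.

## III. Upper Bounds for Secret Key Distillation with a Noisy Receiver

### A. Existing Bounds

Additive noise $n_b$ is a loss $1/(1+n_b)$ followed by an amplifier. The relative entropy bound of [1], [5] therefore gives

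$$
K\le\ln\!\left(1+\frac{s}{1+n_b}\right). \tag{4}
$$

For coherent-state inputs $X$, one can also maximize the conditional mutual information $I(X;B|E)$ [9]–[11]. Gaussian modulation with $\mu\to\infty$ shows that this maximum is at least

$$
\ln(1+s)+g\!\left(\frac{n_b}{1+s}\right)-g(n_b)
=s\left[1-n_b\ln(1+1/n_b)\right]+O(s^2). \tag{5}
$$

At every fixed $n_b>0$, both bounds have a strictly larger slope in $s$ than (2). As $n_b\to0$, both slopes tend to twice that of (2).

### B. Predicting Bob's Outcomes from Eve's Light

We bound Eve's uncertainty by supplying her with an operator that predicts each of Bob's outcomes. For a bounded function $\varphi$ on $\mathbb C^n$, its anti-Wick operator is

$$
\mathrm{Op}[\varphi]=\pi^{-n}\int\varphi(z)\,|z\rangle\langle z|\,dz .
$$

**Definition 2.** For a bounded operator $M\ge0$ on $n$ modes and $\nu\ge\tau>0$, set

$$
\begin{aligned}
p_\nu(x)&=\operatorname{Tr}M\rho_\nu(x),\\
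\omega(x,\tau,\nu)&=\mathrm{Op}\big[z\mapsto p_{\nu-\tau}(x+\sqrt\tau z)\big],\\
h(x;\tau,\nu)&=\langle0|\ln\omega(x,\tau,\nu)|0\rangle .
\end{aligned}
$$

A superscript indicates $M$ when necessary.

The map $M\mapsto\omega$ is linear, positive and unital. By displacement covariance, $h(x;s,\nu)$ is the expectation of $\ln\omega(0,s,\nu)$ in the coherent state $|x/\sqrt s\rangle$. This is Eve's state when Bob's mean amplitude is $x$.

Say that a protocol is *driven at noise $\nu$* if each channel use has the following form. A pair $(x_i,x_i')\in\mathbb C^2$ is generated from Alice's system and fresh randomness. Bob then receives $\rho_\nu(x_i)$, and Eve receives $|x_i'/\sqrt s\rangle$. We assume that these amplitudes have finite second moments.

For each value of the record $(T,K_B)$, Bob's instruments compose to an effect $0\le M\le I$ on his $n$ received modes. This effect depends only on the record.

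**Lemma 3.** For a protocol driven at noise $\nu$ and any $\nu'\ge s$,

$$
H(K_B|ET)-H(K_B|K_A)\le\mathbb E\big[\ln p^M_\nu(x)-h^M(x';s,\nu')\big]. \tag{6}
$$

*Proof.* We account for the protocol round by round, in the manner of [10], [12]. Let $Y_1,\dots,Y_{J-1}$ be Bob's messages, and let $Y_J=K_B$. Just before $Y_j$ is produced, let $T_j$ be the transcript, $Z_j$ the pairs generated so far, and $E_j$ Eve's modes.

Let $M_j$ be Bob's effect for the record up to $Y_j$, extended by the identity on later modes. Then $M_0=I$, $M_J=M$, and summing $M_j$ over the value of $Y_j$ gives $M_{j-1}$.

Conditioned on $(Z_j,T_j)$, the three laboratories are in a product state. The outcome $Y_j$ has conditional probability $p_\nu^{M_j}(x)/p_\nu^{M_{j-1}}(x)$. Hence

$$
\sum_jH(Y_j|Z_jT_j)=-\mathbb E\ln p_\nu^M(x)<\infty. \tag{7}
$$

Eve's modes are prepared from $Z_j$, so $H(Y_j|E_jT_j)\ge H(Y_j|Z_jT_j)$. Also, $K_A$ and $K_B$ are independent given $(Z_J,T)$, so $H(K_B|Z_JT)\le H(K_B|K_A)$. The left side of (6) is therefore at most

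$$
\sum_{j=1}^J\big[H(Y_j|E_jT_j)-H(Y_j|Z_jT_j)\big]. \tag{8}
$$

Fix $\delta>0$, and let $N_j$ be the product of the alphabet sizes of $Y_1,\dots,Y_j$. Put

$$
\Omega_j=\omega^{M_j}(0,s,\nu')+\delta I/N_j .
$$

Summing $\Omega_j$ over $Y_j$ gives $\Omega_{j-1}$. Both operators act as the identity on modes not yet sent.

Given $T_j$, let $\sigma_y$ be Eve's subnormalized state for $Y_j=y$, and let $\sigma=\sum_y\sigma_y$. Joint convexity of relative entropy [13] gives

$$
\sum_y\operatorname{Tr}\sigma_y(\ln\sigma_y-\ln\Omega_j(y))\ge\operatorname{Tr}\sigma(\ln\sigma-\ln\Omega_{j-1}).
$$

The finite-dimensional inequality extends to this setting by Fock-space truncation, because the states have finite energy and $\ln\Omega_j$ is bounded. Rearranging and averaging,

$$
H(Y_j|E_jT_j)\le\mathbb E\,\big\langle x'/\sqrt s\,\big|\ln\Omega_{j-1}-\ln\Omega_j\,\big|x'/\sqrt s\big\rangle .
$$

The sum over $j$ telescopes and is at most $\ln(1+\delta)-\mathbb E\,h^M(x';s,\nu')$. Let $\delta\to0$ and use (7) and (8). ∎

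It remains to bound $h$ from below. The operator Jensen inequality $\ln\mathrm{Op}[\varphi]\ge\mathrm{Op}[\ln\varphi]$, which is of Berezin–Lieb type [14], combines with (12) below to give

$$
h(x;s,n_b+s)\ge\ln p_{n_b}(x)-\frac{ns}{1+n_b}.
$$

This only reproduces the slope of (4). Our main technical result replaces $s$ by almost $s/2$.

**Lemma 4.** Let $k>1$, $0<s\le n_b/k$ and $\beta=k/(2k-1)$. For every $n$, every bounded $M\ge0$ on $n$ modes and every $x\in\mathbb C^n$,

$$
h(x;s,n_b+\beta s)\ \ge\ \ln p_{n_b}(x)-nU_k,\qquad
U_k:=\frac{\beta s}{1+n_b-ks}. \tag{9}
$$

The proof is in Appendix A. The inequality holds for each effect separately, which is why it survives any amount of interaction.

## IV. Upper Bound Derivation and the High-Loss Capacity

By Fano's inequality and the continuity of conditional entropy [15], a bound $nC$ on the left side of (6), valid for all protocols, implies that no rate above $C$ is achievable.

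### A. Coherent-State Transmitter

**Theorem 5.** If $n_b>s$, then for every $k\in(1,n_b/s]$,

$$
K_{\rm coh}\le U_k=\frac{ks}{(2k-1)(1+n_b-ks)}. \tag{10}
$$

*Proof.* A coherent-state protocol is driven at noise $n_b$, with $x_i=x_i'=\sqrt\eta\,\alpha_i$. Apply Lemma 3 with $\nu'=n_b+\beta s$, and then Lemma 4. ∎

### B. Arbitrary Transmitter

**Theorem 6.** If $n_b>\max\{s,2\eta\}$, then for every $k\in(1,n_b/s]$,

$$
K\le U_k+\frac{4\eta}{1+n_b-2\eta}. \tag{11}
$$

*Proof.* Let Eve add $2\eta_E$ photons of Gaussian noise to each of her modes. This can only increase $H(K_B|ET)$.

Put $\nu=n_b-2\eta$. The resulting channel can be simulated as follows. Heterodyne the input, obtaining $z$, and draw an independent $w\sim\gamma_\eta$. Set

$$
c=\sqrt\eta\,z,\qquad x=c+w,\qquad x'=c-w .
$$

Give Bob $\rho_\nu(x)$ and Eve $|x'/\sqrt s\rangle$.

On input $|\alpha\rangle$, the variables $x$ and $x'$ are independent Gaussians with mean $\sqrt\eta\,\alpha$ and variance $2\eta$. The simulation thus agrees with the degraded channel on every coherent state, and hence on every input. So the protocol is driven at noise $\nu$.

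Now let $c,w\in\mathbb C^n$ collect all the uses. Alice's operations depend on $w$ only through Bob's messages. The joint density of $c$, $w$ and the record is therefore $\gamma_\eta(w)p_\nu^M(c+w)$ times a factor independent of $w$. Given $c$ and the record, $w$ has density

$$
q(w)=\gamma_\eta(w)\,p_\nu(c+w)/p_{\nu+\eta}(c).
$$

Write $D=D(q\|\gamma_\eta)$. By definition,

$$
\mathbb E_q\ln p_\nu(x)=\ln p_{\nu+\eta}(c)+D .
$$

The variational inequality $\mathbb E_q f\le D+\ln\mathbb E_{\gamma_\eta}e^f$ and Lemma 8(a) of Appendix B give

$$
\begin{aligned}
-\mathbb E_q\ln p_{n_b}(x')
&\le D+\ln\int\frac{\gamma_\eta(w)\,dw}{p_{\nu+2\eta}(c-w)}\\
&\le D-\ln p_{\nu+\eta}(c)+\frac{2n\eta}{1+\nu}.
\end{aligned}
$$

Unconditionally, $\mathbb E|w|^2=n\eta$. Lemma 8(b) then gives $\mathbb E D\le n\eta/(1+\nu)$. Adding the two displays and averaging,

$$
\mathbb E\big[\ln p_\nu(x)-\ln p_{n_b}(x')\big]\le\frac{4n\eta}{1+\nu}.
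$$

Apply Lemma 3 with $\nu'=n_b+\beta s$, and Lemma 4 at the point $x'$. ∎

### C. High-Loss Capacity

**Corollary 7.**

(i) As $s\to0$ and $s/n_b\to0$,

$$
K_{\rm coh}=\frac{s}{2(1+n_b)}\left[1+O\!\left(\sqrt s+\frac{s}{n_b}\right)\right],
$$

with an absolute implied constant. The same formula holds for $K$ with $O(\kappa)$ added inside the bracket.

(ii) For fixed $\kappa\in(0,1]$ and $n_b>0$,

$$
\lim_{\eta\to0}\frac{K_{\rm coh}}{\eta}=\frac{1}{2\kappa(1+n_b)},
$$

and

$$
\frac{1+\kappa}{2\kappa(1+n_b)}\le\liminf_{\eta\to0}\frac K\eta\le\limsup_{\eta\to0}\frac K\eta\le\frac{1+8\kappa}{2\kappa(1+n_b)} .
$$

*Proof.* Take $k=\min\{s^{-1/2},n_b/s\}$ in Theorems 5 and 6. Then $1/k\le\sqrt s+s/n_b$ and $ks\le\sqrt s$. Since $\eta=\eta_Es\le\kappa s$, the condition $n_b>2\eta$ eventually holds, and the extra term in (11) is $O(\kappa s/(1+n_b))$. Comparison with (2) proves (i). For (ii), use $s/\eta\to1/\kappa$ in (2), (10) and (11), together with the expansion of (3). ∎

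## V. Comparison between Upper and Lower Bounds

The table lists the bounds for $\kappa=0.01$ and $n_b=0.05$, in units of $s/(1+n_b)$. Lower bounds are rounded down and upper bounds up. The three columns use $k=4.9$, $23$ and $73$.

| Inputs | Bound | 40 dB | 50 dB | 60 dB |
|---|---|---|---|---|
| Coherent | Heterodyne rate (2) | 0.498 | 0.499 | 0.499 |
| Coherent | **Theorem 5** | **0.585** | **0.523** | **0.507** |
| Coherent | Conditional mutual information (5) | 0.887 | 0.890 | 0.891 |
| Arbitrary | Heterodyne rate (3) | 0.503 | 0.504 | 0.504 |
| Arbitrary | **Theorem 6** | **0.625** | **0.563** | **0.547** |
| Arbitrary | Relative entropy (4) | 0.996 | 1.000 | 1.000 |

At 60 dB, the earlier bounds leave room for improvements of about 78% with coherent states and 98% with arbitrary inputs. The new bounds reduce these figures to less than 2% and 9%.

At high loss, Theorem 5 improves on (4) and (5) for every $\kappa$. Theorem 6 improves on (4) for $\kappa<1/8$.

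## VI. Conclusions and Summary

With coherent-state inputs and any fixed trusted thermal background, heterodyne detection with reverse reconciliation attains the high-loss secret key capacity under restricted eavesdropping. Joint detection, quantum memory and interaction give no first-order gain. With arbitrary inputs, the high-loss capacity exceeds the TMSV heterodyne rate by at most the factor $(1+8\kappa)/(1+\kappa)$.

Two questions are not settled here. We have not found the exact coefficient for arbitrary inputs at fixed $\kappa$. Also, our proof spends $ks$ photons of Bob's noise, so it gives no bound for $n_b\le s$ and does not decide the noiseless problem of [1].

## Appendix A: Proof of Lemma 4

Write $\partial_i=\partial/\partial x_i$ and $\Delta=\sum_i\partial_i\bar\partial_i$. Then $\partial_r\gamma_r=\Delta\gamma_r$ and $p_{\nu+r}=\gamma_r*p_\nu$.

### 1) A curvature bound

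Wherever $p_\nu>0$,

$$
\partial_i\bar\partial_i\ln p_\nu\ge-\frac1{1+\nu}. \tag{12}
$$

To see this, let $b_i$ be Bob's annihilation operators and $\hat N$ their total photon number. Normal ordering gives

$$
\rho_\nu(x)=\frac{e^{-|x|^2/(1+\nu)}}{(1+\nu)^{n}}\,V(x)V(x)^\dagger,\qquad
V(x)=e^{x\cdot b^\dagger/(1+\nu)}\Big(\frac{\nu}{1+\nu}\Big)^{\hat N/2}.
$$

The function $F=M^{1/2}V$ is holomorphic with values in the Hilbert–Schmidt operators. By Cauchy–Schwarz, $\partial_i\bar\partial_i\ln\|F\|_2^2\ge0$, which is (12). This use of holomorphy is familiar from Carlen's work on the coherent state transform [16].

### 2) Regularization

It suffices to treat $M=\delta I+M_0$, where $\delta>0$ and $M_0\ge0$ is a finite matrix in the Fock basis. Indeed, Fock truncations of a general $M$ give boundedly and pointwise convergent symbols. The operators $\omega$ and $\ln\omega$ then converge strongly. Finally, $\delta\downarrow0$ is handled by monotone convergence.

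For such $M$, the function $p_\nu-\delta$ is a polynomial times a Gaussian. Thus $\omega\ge\delta I$, and $\omega$ is norm-differentiable in $x$, $\nu$ and $\tau>0$.

Let $a_i$ be the annihilation operators on the space where $\omega$ acts. Since $a_i\mathrm{Op}[\varphi]=\mathrm{Op}[z_i\varphi]$, the operator $\omega-\delta I$ and its $x$-derivatives map into the domain of $a_i$ and $a_i^\dagger$.

### 3) Derivatives of $h$

For $t\ge0$, put $R_t=(\omega+t)^{-1}$ and $v_t=R_t|0\rangle$. Define

$$
\Lambda(C)=\int_0^\infty\langle v_t|C|v_t\rangle\,dt .
$$

This is a positive linear functional with $\Lambda(\omega)=1$. With $B_i=\bar\partial_i\omega$, let

$$
m_i=\Lambda(B_i),\qquad d_i=\Lambda(\partial_i\bar\partial_i\omega),
$$

$$
P_i^2=\int_0^\infty\|R_t^{1/2}B_iv_t\|^2dt,\qquad
Q_i^2=\int_0^\infty\|R_t^{1/2}B_i^\dagger v_t\|^2dt ,
$$

where $P_i,Q_i\ge0$. Differentiating $\ln\omega=\int_0^\infty[(1+t)^{-1}-R_t]\,dt$ and using $\partial_\nu\omega=\Delta\omega$ gives

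$$
\bar\partial_ih=m_i,\qquad
\partial_\nu h=\sum_id_i,\qquad
\partial_i\bar\partial_ih=d_i-P_i^2-Q_i^2. \tag{13}
$$

For the $\tau$-derivative, note that $\langle\alpha|\omega|\alpha\rangle=p_\nu(x+\sqrt\tau\alpha)$. A bounded operator is determined by its coherent-state diagonal, so

$$
[a_i,\omega]=\sqrt\tau B_i,\qquad
\partial_\tau\omega=\frac1{2\sqrt\tau}\sum_i\big(a_i^\dagger B_i+B_i^\dagger a_i\big).
$$

Applying $a_i$ to $(\omega+t)v_t=|0\rangle$ gives $a_iv_t=-\sqrt\tau R_tB_iv_t$. Therefore

$$
\partial_\tau h=\Lambda(\partial_\tau\omega)=-\sum_iP_i^2. \tag{14}
$$

The function $h$ and the derivatives in (13) and (14) are bounded uniformly in $x$.

### 4) Two inequalities

Put $p=p_{\nu-\tau}$. By (12), for any constant $m\in\mathbb C$,

$$
\partial_i\bar\partial_ip\ \ge\ \frac{|\bar\partial_ip|^2}{p}-\frac{p}{1+\nu-\tau}
\ \ge\ 2\operatorname{Re}(\bar m\,\bar\partial_ip)-|m|^2p-\frac{p}{1+\nu-\tau}.
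$$

Evaluate this at $x+\sqrt\tau z$, apply the positive functional $\Lambda\circ\mathrm{Op}$, and choose $m=m_i$. This gives

$$
d_i\ge|m_i|^2-\frac1{1+\nu-\tau}. \tag{15}
$$

Next, $\omega R_t=I-tR_t$ and $dv_t/dt=-R_tv_t$. Integration by parts shows that

$$
\int_0^\infty\langle v_t|\omega R_tB_i+B_iR_t\omega|v_t\rangle\,dt
=2m_i+\int_0^\infty t\,\frac{d}{dt}\langle v_t|B_i|v_t\rangle\,dt=m_i .
$$

Since $\int_0^\infty\lambda^2(\lambda+t)^{-3}dt=1/2$ for every $\lambda>0$, we have $\int_0^\infty\|R_t^{1/2}\omega v_t\|^2dt=1/2$. Cauchy–Schwarz then gives $|m_i|\le(P_i+Q_i)/\sqrt2$. A second application gives

$$
|m_i|^2\le\frac12\Big(\frac1{k-1}+\frac1k\Big)\big[(k-1)P_i^2+kQ_i^2\big].
$$

As $k-\beta=2k(k-1)/(2k-1)$, this is the same as

$$
(k-\beta)|m_i|^2\le(k-1)P_i^2+kQ_i^2. \tag{16}
$$

### 5) Interpolation

We use a heat-flow interpolation in the spirit of [17]. It starts with $ks$ photons of Bob's noise averaged outside the logarithm, and moves them inside as $\tau$ grows. For $0<\tau<s$, put

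$$
\nu_\tau=n_b-ks+(k+\beta)\tau,\qquad
G(\tau)=\int\gamma_{k(s-\tau)}(w)\,e^{h(x+w;\tau,\nu_\tau)}\,dw .
$$

Note that $\nu_\tau-\tau>n_b-ks\ge0$. As $\tau\to0$, the operator $\omega(y,\tau,\nu_\tau)$ tends strongly to $p_{n_b-ks}(y)I$ for each $y$. The endpoint values are thus

$$
G(0)=p_{n_b}(x),\qquad G(s)=e^{h(x;s,n_b+\beta s)}. \tag{17}
$$

Differentiating and integrating by parts gives $G'(\tau)=\int\gamma_{k(s-\tau)}\,e^h\,\Gamma\,dw$, where

$$
\Gamma=\partial_\tau h+(k+\beta)\partial_\nu h-k\Big(\Delta h+\sum_i|m_i|^2\Big).
$$

By (13) and (14),

$$
\Gamma=\sum_i\big[\beta d_i+(k-1)P_i^2+kQ_i^2-k|m_i|^2\big].
$$

Inequalities (15) and (16) now give $\Gamma\ge-n\beta/(1+n_b-ks)$. Hence $\ln G(s)\ge\ln G(0)-nU_k$, which by (17) is (9). ∎

## Appendix B: Gaussian Displacement Estimates

**Lemma 8.** Let $M\ge0$ be bounded and nonzero, let $\nu,r>0$, and let $c\in\mathbb C^n$.

(a) We have

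$$
\int\frac{\gamma_r(w)\,dw}{p_{\nu+r}(c+w)}\le\frac{e^{2nr/(1+\nu)}}{p_\nu(c)} .
$$

(b) The density $q(w)=\gamma_r(w)p_\nu(c+w)/p_{\nu+r}(c)$ satisfies

$$
D(q\|\gamma_r)\le\frac{nr}{1+\nu}+\frac{\mathbb E_q|w|^2-nr}{r}.
$$

*Proof.* For (a), first replace $M$ by $M+\delta I$. Call the left side $u(r)$, so that $u(0)=1/p_\nu(c)$. With $p=p_{\nu+r}$, the heat equation and (12) give

$$
u'(r)=\int\gamma_r\Big[\Delta\frac1p-\frac{\Delta p}{p^2}\Big]
=-2\int\gamma_r\,\frac{\Delta\ln p}{p}\le\frac{2n}{1+\nu}\,u(r).
$$

Integrate in $r$ and let $\delta\downarrow0$.

For (b), put $p=p_\nu$. Gross's logarithmic Sobolev inequality [18] states, in this normalization, that

$$
D(q\|\gamma_r)\le r\,\mathbb E_q\sum_i|\partial_i\ln(q/\gamma_r)|^2 .
$$

By (12),

$$
\sum_i|\partial_i\ln p|^2=\frac{\Delta p}{p}-\Delta\ln p\le\frac{\Delta p}{p}+\frac n{1+\nu}.
$$

Finally, $\Delta\gamma_r=\gamma_r\,(|w|^2-nr)/r^2$. Integration by parts gives $\mathbb E_q[\Delta p/p]=(\mathbb E_q|w|^2-nr)/r^2$, which proves (b). ∎
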